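# Near-Optimal Decentralized Control with Bounded Transition Densities: An ETH-Tight Exponent for Every Information Structure

Claude

*Autonomous unpublished manuscript*

**Summary.** We study how the information structure determines the difficulty of computing a nearly optimal static decentralized policy for a finite discounted stochastic system. We assume that costs lie in $[0,1]$, and that the initial and transition probabilities are at most a constant multiple of a given product distribution. To each information structure we assign an integer $c$, defined by a short recursion. For a fixed structure, discount factor, density bound and additive tolerance, a randomized algorithm comes within that tolerance of the best decentralized policy in time $\exp(O(\log^c M))$, where $M$ is the size of the problem. This is polynomial when the controllers' observations are nested. For every other structure and every sufficiently small tolerance, the randomized exponential time hypothesis (ETH) rules out any exponent smaller than $c$.

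## 1 Introduction

A decentralized control problem consists of a plant and an information structure, which specifies the state variables available to each controller. For linear systems, much is known about which structures make synthesis tractable [3, 4]. For finite systems the standard answer is negative and rather coarse, since the single-stage problem with two controllers is already NP-hard [2].

Cogill, Rotkowitz, Van Roy and Lall [1] responded by computing suboptimal policies. For an arbitrary information structure, they approximate the optimal Q-function by a sum of local terms. They then bound the loss relative to the optimal centralized policy in terms of the approximation error. This error may be large for every such sum, in which case the bound says little. We ask instead for a policy within a prescribed tolerance of the best *decentralized* policy, and we determine how the required computation depends on the information structure.

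Some assumption on the plant is needed. If the state variables may be arbitrarily correlated, the PCP theorem makes even the approximate problem NP-hard for two controllers (see [5]). We assume that the initial and transition probabilities have bounded density with respect to a product distribution. No continuity or separability of the costs is required.

Under this assumption, each information structure has an integer exponent $c$. For any fixed tolerance, problems of size $M$ can be solved in time $\exp(O(\log^c M))$. If $c\ge2$ and the tolerance is small, the randomized exponential time hypothesis implies that $c$ cannot be lowered. Nested observations give $c=1$, and private observations together with a common one give $c=2$. Overlapping observations can be harder. For example, $k$ controllers on a line, each observing a sliding window of $r$ variables, give $c=2^{\min(k-1,r)}$. When the action sets have bounded size, our algorithm is a polynomial-time additive approximation scheme for every fixed structure.

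The closest earlier work concerns *free games*, which are single-stage problems in which each controller observes its own independent variable. Aaronson, Impagliazzo and Moshkovitz [5] showed that these have exponent 2; see also [6, 7]. Problems with overlapping observations are related to nondeterministic hypergraph testing, where the sample bounds of [8] are towers of exponentials. A polynomial bound for distance estimation in graphs was recently obtained in [9]. To our knowledge, the literature contains no classification by information structure of the kind given here.

Our algorithm builds on exhaustive sampling and block-by-block replacement [10, 11], random sampling in Bellman's equation [12], and the linearization used in conservative policy iteration [13]. The lower bound uses the low-degree polynomial techniques introduced in [14]. The main new ingredients are the recursion defining $c$ and two constructions that follow it exactly, one for each bound.

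## 2 Dynamic Programming Background

The state is $x=(x_1,\dots,x_n)\in X_1\times\dots\times X_n$, and the action is $u=(u_1,\dots,u_k)\in U_1\times\dots\times U_k$. All of these sets are finite. Write $[n]=\{1,\dots,n\}$, $x_S=(x_j)_{j\in S}$, and $S+j=S\cup\{j\}$. An *information structure* is a list of sets $I_1,\dots,I_k\subseteq[n]$. A *policy* always means a static decentralized policy, in which controller $i$ takes the action $\mu_i(x_{I_i})$.

The system has costs $g(x,u)\in[0,1]$, transition probabilities $p(y|x,u)$, a discount factor $0\le\alpha<1$, and an initial distribution $\nu$. The cost-to-go and Q-function of $\mu$ satisfy

$$Q^\mu(x,u)=g(x,u)+\alpha\sum_y p(y|x,u)J^\mu(y),\qquad J^\mu(x)=Q^\mu(x,\mu(x)).$$

Our objective is $J(\mu)=\sum_x\nu(x)J^\mu(x)$, and $J_{\rm dec}$ denotes its minimum over policies.

The discounted state distribution $\omega^\mu$ is the solution of

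$$\omega^\mu(y)=(1-\alpha)\nu(y)+\alpha\sum_x\omega^\mu(x)p(y|x,\mu(x)).\tag{1}$$

Two policies can be compared using the standard identity [13]

$$J(\mu')-J(\mu)=\frac1{1-\alpha}\sum_x\omega^{\mu'}(x)\big(Q^\mu(x,\mu'(x))-Q^\mu(x,\mu(x))\big).\tag{2}$$

We assume that we are given a product distribution $\lambda=\lambda_1\times\dots\times\lambda_n$ and a number $K\ge1$ such that

$$\nu(y)\le K\lambda(y),\qquad p(y|x,u)\le K\lambda(y)\qquad\text{for all }x,u,y.\tag{3}$$

It follows that $\omega^\mu\le K\lambda$. Values with $\lambda_j(x_j)=0$ never occur, and we discard them.

The problem is given by explicit tables of total size $M$. Let $b$ be the smallest positive integer with $|U_i|\le2^b$ for all $i$, so that $b=O(\log M)$. In the proofs, constants in $O(\cdot)$ depend only on the information structure. We count arithmetic operations and random draws. The numbers that arise have length polynomial in $M$ and the sample sizes, so counting bit operations gives bounds of the same form.

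We will use one consequence of Hoeffding's inequality. Given at most $2^W$ averages, each of $N$ independent random variables in $[0,1]$,

$$\mathbb E\max|\text{average}-\text{its mean}|\le\sqrt{(W+1)/N}.\tag{4}$$

## 3 The Exponent of an Information Structure

For $T\subseteq[n]$, *team $T$* is the set of controllers $i$ with $T\subseteq I_i$. For $T,R\subseteq[n]$, define

$$d(T,R)=\max\big\{\,1+d(T+j,I_i)+d(T+j,R)\ :\ T\subseteq I_i,\ \ j\in R\setminus I_i\,\big\}.\tag{5}$$

The maximum is over pairs $(i,j)$, and is $0$ if there is no such pair. The recursion terminates because $j\notin T$. Write $d(T,j)$ for $d(T,\{j\})$. The *exponent* of the information structure is

$$c=\max\{1,\ d(\emptyset,1),\dots,d(\emptyset,n)\}.$$

Informally, team $T$ can optimize its own policy after examining about $b^{d(T,R)}$ values of $x_R$. We can now state the main results.

**Theorem 1.** *Fix an information structure with exponent $c$. There are a constant $a$ and a randomized algorithm with the following property. Given a system satisfying (3) and $\varepsilon\in(0,1)$, the algorithm returns a policy $\mu$ with $\mathbb E\,J(\mu)\le J_{\rm dec}+\varepsilon$ in time*

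$$\exp\left(\Big(\frac{2K}{\varepsilon(1-\alpha)}\Big)^{a}\,b^{\,c}\right)M^{O(1)}.$$

*For fixed $K$, $\alpha$ and $\varepsilon$, this is $\exp(O(\log^cM))$.*

The *randomized exponential time hypothesis* states that no bounded-error algorithm decides satisfiability of 3CNF formulas of size $N$ in time $2^{o(N)}$. By the sparsification lemma [18], size may be taken to count both variables and clauses.

**Theorem 2.** *Fix an information structure with exponent $c\ge2$, and assume the randomized exponential time hypothesis. There is $\varepsilon_0>0$ such that, for every $c'<c$, no randomized algorithm running in time $\exp(O(\log^{c'}M))$ achieves $\mathbb E\,J(\mu)\le J_{\rm dec}+\varepsilon_0$ on all systems with this structure. This holds for each fixed $\alpha$, even when $K=1$.*

The upper bound rests on three properties of $d$.

**Lemma 1.**

1. *$d(T,R)$ is nonincreasing in $T$ and nondecreasing in $R$.*
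2. *$d(S_0,R\cap S)+d(S,R)\le d(S_0\cap S,R)$ for all $S_0,S,R$.*
3. *If $T\subseteq I_i$, $j\notin I_i$ and $T+j\subseteq S$, then $1+d(S,I_i)\le d(T,j)\le c$.*

*Proof.* Suppose $T\subseteq T'$ and $R'\subseteq R$. Every pair allowed in (5) for $(T',R')$ is allowed for $(T,R)$, so part 1 follows by downward induction on $T'$. Part 3 follows from part 1 and (5).

For part 2, by part 1 it suffices to show that

$$d(T,R\cap S)+d(S,R)\le d(T,R)\qquad\text{whenever }T\subseteq S.$$

If the first term is zero, this is part 1. Otherwise, let $(i,j)$ attain the first term, so that $j\in(R\cap S)\setminus T$. By induction on $|S\setminus T|$, the left side is

$$1+d(T+j,I_i)+d(T+j,R\cap S)+d(S,R)\le1+d(T+j,I_i)+d(T+j,R),$$

which is at most $d(T,R)$. ■

## 4 The Sampling Approach

We first treat single-stage problems in which $x$ has distribution $\lambda$. A *cost for team $T$* is a function $h(x,u)\in[0,1]$, where $u$ lists the actions of that team. We will compute policies using networks that read few values of $h$ and pass short messages.

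A *substitution* $s$ with *free set* $S$ assigns a value to each variable outside $S$. The state $s(x)$ agrees with $x$ on $S$ and takes the assigned values elsewhere. The restriction $s|_R$ is the list of values assigned to variables in $R$. For $A\ge1$, a set of substitutions is *$A$-sparse* if, for all $S$ and $R$, its members with free set $S$ have at most $A\,b^{d(S,R)}$ distinct restrictions to $R$.

Sparsity is preserved by composition. If $s$ and $s_0$ have free sets $S$ and $S_0$, then $x\mapsto s(s_0(x))$ has free set $S\cap S_0$. Its restriction to $R$ is determined by $s|_R$ and $s_0|_{R\cap S}$. By part 2 of Lemma 1, composing an $A$-sparse set with an $A'$-sparse set therefore gives an $O(AA')$-sparse set.

An *$A$-network for team $T$* consists of an $A$-sparse set $\Sigma$ of substitutions whose free sets contain $T$, and a node for each set $S$ with $T\subseteq S\subseteq[n]$. On input $x$, node $S$ runs a deterministic procedure that may read

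- the variables $x_S$,
- the tables $h(s(x),\cdot)$ for those $s\in\Sigma$ whose free set is exactly $S$, and
- one message from each node $S'\subsetneq S$.

The message from $S'$ to $S$ has a fixed length of at most

$$A\sum_{i\,:\,I_i\cap S=S'}b^{\,1+d(S,I_i)}\quad\text{bits}.\tag{6}$$

Node $I_i$ also produces the action of controller $i$. The *output* of a node consists of its outgoing messages and any actions it produces. Invalid strings are interpreted as default values.

For a given $h$, the output of node $S$ depends only on $x_S$. A network therefore computes a decentralized policy. By part 3 of Lemma 1, every output has $O(Ab^c)$ bits.

In the analysis we also let nodes *consult* a reference policy $\mu^*$, meaning that they look up its values. The algorithm does not know $\mu^*$, so all consultations must eventually be removed.

The next lemma shows that a subteam can be reoptimized without changing any of the powers of $b$. Given $j\notin T$ and a policy $\mu$ for team $T$, let $h[\mu]$ be the cost for team $T+j$ obtained by filling in the other actions according to $\mu$.

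**Lemma 2.** *Suppose an $A$-network $\mathcal N$ for team $T$, possibly with consultations, computes $\mu$. Let $\mathcal D$ be an $A'$-network for team $T+j$ without consultations. Define $\mu'$ by letting team $T+j$ follow $\mathcal D$ applied to $h[\mu]$, while the other controllers follow $\mu$. Then $\mu'$ is computed by an $O(AA')$-network.*

*Each consultation in the new network repeats one made by a node $S\not\ni j$ of $\mathcal N$ on an input $s(x)$. It takes place at node $S\cap S_0$, where $S_0$ is the free set of $s$.*

*Proof.* Let $\Sigma'$ consist of the identity and the substitutions of $\mathcal D$. This set is $A'$-sparse. For each $s\in\Sigma'$, the new network runs the nodes of $\mathcal N$ that do not contain $j$ on the input $s(x)$. These nodes need no messages from the remaining nodes, and they produce all actions of team $T$ outside team $T+j$.

If $s$ has free set $S_0$, we assign the work of node $S$ to node $S\cap S_0$. That node knows $s(x)_S$. The cost tables it needs correspond to composed substitutions with free set $S\cap S_0$, and these form an $O(AA')$-sparse set.

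A message from $S'$ to $S$ now travels from $S'\cap S_0$ to $S\cap S_0$. If these nodes coincide, nothing is sent. Otherwise, the message depends on $s$ only through $s|_{S'}$, so for each $S_0$ at most $A'b^{d(S_0,S')}$ versions are needed. For each term $i$ in (6) we have $S'=I_i\cap S$, and Lemma 1 gives

$$d(S_0,S')+1+d(S,I_i)\le1+d(S\cap S_0,I_i).$$

Also $I_i\cap(S\cap S_0)=S'\cap S_0$. The new messages therefore satisfy (6) with parameter $O(AA')$.

Finally, the new network runs $\mathcal D$ on $x$. Its node $S_0$ needs $h[\mu](s(x),\cdot)$ for substitutions with free set $S_0$. It reads $h(s(x),\cdot)$ directly. For each controller $i$ of team $T$ with $j\notin I_i$, it receives that controller's action at $s(x)$ from node $I_i\cap S_0\subsetneq S_0$. There are at most $A'b^{d(S_0,I_i)}$ such actions, each of $b$ bits, which again satisfies (6). ■

The proof does not require $\mathcal N$ and $\mathcal D$ to read the same cost function. We will use this in Section 5.

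**Theorem 3.** *For each $T$ and $\delta\in(0,1/2]$, there is a random $\delta^{-O(1)}$-network for team $T$, without consultations and drawn independently of the cost, with the following property. For every cost $h$, policy $\mu^*$ and value $x_T$, the computed policy $\mu$ satisfies*

$$\mathbb E\,[h(x,\mu(x))\mid x_T]\le\mathbb E\,[h(x,\mu^*(x))\mid x_T]+\delta,$$

*where the left side also averages over the network. Drawing the network and running it on one input take $\exp(\delta^{-O(1)}b^c)$ operations.*

*Proof.* We use downward induction on $T$. For $T=[n]$, the single node minimizes $h(x,\cdot)$. Now let $T\ne[n]$.

*Moving the consultations.* Begin with the network in which each node $I_i$ simply consults $\mu_i^*$. For each $j\notin T$ in turn, draw an independent network for team $T+j$ with accuracy $\delta/(2n)$, and apply Lemma 2. By the induction hypothesis, with the current policy as the comparison, each step raises the expected cost given $x_T$ by at most $\delta/(2n)$.

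The result is an $A$-network with $A=\delta^{-O(1)}$. Once $j$ has been processed, no node containing $j$ consults $\mu^*$. This remains true afterwards, because consultations only move to subsets. At the end, only node $T$ consults $\mu^*$.

For each possible output $w$ of node $T$, let $\mu^w$ be the policy obtained by running the other nodes with that output, and put $\phi_w(x)=h(x,\mu^w(x))$. These policies can be computed without knowing $\mu^*$. Averaging over the networks drawn so far,

$$\mathbb E\min_w\mathbb E[\phi_w(x)\mid x_T]\le\mathbb E[h(x,\mu^*(x))\mid x_T]+\delta/2.\tag{7}$$

*Choosing the output.* List the variables outside $T$ as $j_1,\dots,j_m$, with $d(T,j_1)\le\dots\le d(T,j_m)$. Let $N_0=1$ and $N_t=B\,b^{d(T,j_t)}$, where the integer $B$ is chosen below.

Form a rooted tree with $N_t$ vertices at depth $t$, in which vertices of equal depth have equally many children. Label each vertex at depth $t\ge1$ with an independent draw from $\lambda_{j_t}$. Each path to a leaf defines a substitution with free set $T$.

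This set $\Sigma_0$ of substitutions is $B$-sparse. Indeed, if $j_t$ is the last listed variable in $R$, there are at most $N_t\le B\,b^{d(T,R)}$ restrictions to $R$. If $R\subseteq T$, there is only one.

Replace node $T$ by a node that outputs the $w$ minimizing the average of $\phi_w(s(x))$ over $s\in\Sigma_0$. It finds this $w$ by simulating the other nodes. The tables it reads correspond to compositions with $\Sigma_0$, all with free set $T$, and no message becomes longer. We obtain an $O(AB)$-network without consultations.

*The sampling error.* Fix $x_T$ and the networks drawn in the first part. Let $a_t(w)$ be the average, over vertices at depth $t$, of the expectation of $\phi_w$ when $x_{j_1},\dots,x_{j_t}$ are set to the labels on the path to that vertex. Then $a_0(w)$ is the true mean, and $a_m(w)$ is the estimate used by node $T$.

Fix $t$ and the labels at depths less than $t$. Let $U=\{j_1,\dots,j_t\}$, and let $y$ be a value of the variables $j_{t+1},\dots,j_m$. The outputs of nodes disjoint from $U$ do not depend on $x_U$. The function $x_U\mapsto\phi_w(x_T,x_U,y)$ therefore depends on $w$ only through

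- the messages from nodes disjoint from $U$ to nodes meeting $U$, and
- the actions of controllers that observe no variable in $U$.

Consider such a message from $S'$ to $S$, and take $j\in S\cap U$. Every controller $i$ appearing in (6) has $T\subseteq I_i$ and $j\notin I_i$. By Lemma 1, $1+d(S,I_i)\le d(T,j)\le d(T,j_t)$. If some controller of the team observes nothing in $U$, then $d(T,j_t)\ge1$, so its action also has at most $b^{d(T,j_t)}$ bits.

For fixed $y$ there are thus at most $2^{W_t}$ distinct functions, where $W_t=O(A\,b^{d(T,j_t)})$. Now $a_t(w)-a_{t-1}(w)$ is the expectation over $y$ of a centered average of such a function over the $N_t$ independent labels at depth $t$. Moving this expectation outside the maximum and applying (4) gives

$$\mathbb E\max_w|a_t(w)-a_{t-1}(w)|\le\sqrt{(W_t+1)/N_t}=O\big(\sqrt{A/B}\big).$$

A suitable $B=O(A/\delta^2)$ therefore gives $\mathbb E\max_w|a_m(w)-a_0(w)|\le\delta/4$. Minimizing the estimate loses at most $\delta/2$ in expectation. Together with (7), this proves the cost bound.

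*Running time.* A sparse set has size polynomial in its parameter and $b$. Evaluating one $\mu^w$ at one state therefore uses polynomially many runs of nodes of the networks for the teams $T+j$. Node $T$ does this at $N_m$ states for each of $2^{O(Ab^c)}$ strings. The induction has depth at most $n$, which gives the stated bound. ■

## 5 Computing Decentralized Policies

In the discounted problem, a change of policy alters the state distribution as well as the costs. We handle this by changing the policy on one small set of states at a time. Each change is guided by the weighted Q-function

$$h^\mu(x,u)=\frac{\omega^\mu(x)}{K\lambda(x)}\,(1-\alpha)Q^\mu(x,u)\in[0,1].$$

**Lemma 3.** *If $\mu$ and $\mu'$ agree outside a set of states with $\lambda$-probability $\beta$, then*

$$J(\mu')-J(\mu)\le\frac{K}{(1-\alpha)^2}\,\mathbb E_{x\sim\lambda}\big[h^\mu(x,\mu'(x))-h^\mu(x,\mu(x))\big]+\frac{3K^2\beta^2}{(1-\alpha)^3}.$$

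*Proof.* Put $e=\omega^{\mu'}-\omega^\mu$. By (1),

$$e(y)=\alpha\sum_xe(x)p(y|x,\mu'(x))+\alpha\sum_x\omega^\mu(x)\big(p(y|x,\mu'(x))-p(y|x,\mu(x))\big).$$

The second sum is supported on a set of $\omega^\mu$-probability at most $K\beta$. Summing absolute values over $y$ gives $\|e\|_1\le2K\beta/(1-\alpha)$. By (3),

$$|e(y)|\le K\lambda(y)(\|e\|_1+K\beta)\le\frac{3K^2\beta}{1-\alpha}\lambda(y).$$

Now replace $\omega^{\mu'}$ by $\omega^\mu$ in (2). The differences of Q-values are at most $1/(1-\alpha)$ in magnitude, and they vanish outside a set of probability $\beta$. This gives the error term. ■

We do not know $h^\mu$, but it has an approximation with a short description.

**Lemma 4.** *Let $\delta\in(0,1/2]$. There is a rule that defines a function $\hat h(x,u)\in[0,1]$ from $(K/\delta)^{O(1)}b$ independent draws from $\lambda$ and a string of $(K/\delta)^{O(1)}b$ bits, with the following property. For every $\mu$, the string can be chosen as a function of the draws so that*

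$$\mathbb E\max_u|\hat h(x,u)-h^\mu(x,u)|\le\delta\qquad\text{for all }x.$$

*Proof.* Write $h^\mu=FG$, where $F=\omega^\mu/(K\lambda)$ and $G=(1-\alpha)Q^\mu$ take values in $[0,1]$. With $\pi(y|x,u)=p(y|x,u)/\lambda(y)\in[0,K]$, we have

$$F(x)=\frac{(1-\alpha)\nu(x)}{K\lambda(x)}+\alpha\,\mathbb E_{y\sim\lambda}\big[\pi(x|y,\mu(y))F(y)\big],$$

$$G(x,u)=(1-\alpha)g(x,u)+\alpha\,\mathbb E_{y\sim\lambda}\big[\pi(y|x,u)(1-\alpha)J^\mu(y)\big].$$

Estimate the first expectation with $t$ draws and the second with $tb$ draws. The string records $\mu(y)$ and $F(y)$ at the first draws, and $(1-\alpha)J^\mu(y)$ at the second. Numbers are rounded to accuracy $\delta/(4K)$.

Clip both estimates to $[0,1]$ and multiply them. There are at most $2^{kb}$ actions, so (4) bounds the expected error by $\delta/2+O(K/\sqrt t)$. A suitable $t=O(K^2/\delta^2)$ suffices. ■

Set

$$\delta=\frac{\varepsilon(1-\alpha)^3}{9nK^2}.$$

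Call a value $x_j$ *heavy* if $\lambda_j(x_j)>\delta$. Partition the other values of each variable into at most $1/\delta+1$ *cells*, each of probability at most $2\delta$. For each variable $j$ and each of its cells $C$, independently draw the samples of Lemma 4 and a network $\mathcal D_{j,C}$ for team $\{j\}$ with accuracy $\delta$.

Consider the following process, which starts at an optimal policy $\mu^*$. Take the variables in turn, and for each variable $j$ take its cells in turn. At cell $C$, let $\mu$ be the current policy and let $\hat h_{j,C}$ approximate $h^\mu$ as in Lemma 4. On states with $x_j\in C$, replace the actions of team $\{j\}$ by those that $\mathcal D_{j,C}$ computes from $\hat h_{j,C}[\mu]$. Call the final policy $\bar\mu$.

We cannot run this process, but we will show that its result is determined by the random draws and a short *advice string*. This leads to the following algorithm.

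**Algorithm 1.**

1. *Form the cells, and draw the samples and networks.*
2. *For every advice string of the length specified below, tabulate the corresponding policy.*
3. *Evaluate each policy by solving the linear equations for $J^\mu$, and return the best.*

*Proof of Theorem 1.* We first bound the cost of $\bar\mu$. Consider the step for a cell of probability $\beta$, which changes $\mu$ to $\mu'$. The randomness for this step is independent of $\mu$, and $\mathcal D_{j,C}$ is independent of $\hat h_{j,C}$. Theorem 3, applied at each $x_j\in C$, and Lemma 4 give

$$\mathbb E\big[h^\mu(x,\mu'(x))-h^\mu(x,\mu(x))\big]\le3\delta\beta.$$

Since $\beta\le2\delta$, Lemma 3 bounds the expected increase in $J$ by $9K^2\delta\beta/(1-\alpha)^3$. Summing over cells and variables gives $\mathbb E\,J(\bar\mu)\le J_{\rm dec}+\varepsilon$.

Next we build a network for team $\emptyset$ that computes $\bar\mu$ from the functions $\hat h_{j,C}$ and consultations of $\mu^*$. Start with the network that consults $\mu^*$ for every action.

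While variable $j$ is being processed, the controllers that do not observe $j$ keep their policies. We may therefore apply Lemma 2 separately for each cell of $j$, always to the network available before $j$ was processed. Run the resulting networks side by side with that earlier network. In the earlier network, activate the nodes containing $j$ only when $x_j$ is heavy. Each controller observing $j$ selects its action according to $x_j$.

Processing one variable multiplies the network parameter by $\delta^{-O(1)}$, so the final parameter is $\delta^{-O(1)}$. By the last assertion of Lemma 2, the following property is preserved at each stage: node $S$ consults $\mu^*$ only if $x_j$ is heavy for every processed $j\in S$. At the end, node $S$ consults $\mu^*$ only if all coordinates of $x_S$ are heavy. There are at most $\delta^{-n}$ such values of $x_S$, counting the empty value when $S=\emptyset$.

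The advice string lists the output of each node at each of these values, together with the strings defining all the $\hat h_{j,C}$. Its length is $(K/\delta)^{O(1)}b^c$. Any string of this length defines a policy, obtained by using the listed outputs where they apply and running the nodes elsewhere. This requires no knowledge of $\mu^*$.

One string gives $\bar\mu$, so Algorithm 1 does at least as well as $\bar\mu$. The number of strings and the running time in Theorem 3 give the stated bound. ■

## 6 The Lower Bound

We now show that the controllers can be forced to represent one polynomial in $c$ variables, although each reports only a bounded number of univariate polynomials. That polynomial will encode an assignment to a Boolean formula.

Let $\mathbb F$ be a finite field, and let $\mathcal P_m$ be the set of polynomials in $m$ variables with degree at most $\Delta$ in each. We use two published results.

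- **Short PCPs** [17]. There is a constant $\gamma_0>0$ and a polynomial-time map from 3CNF formulas of size $N$ to 3CNF formulas of size $N(\log N)^{O(1)}$. Satisfiable formulas remain satisfiable. If the original formula is unsatisfiable, every assignment violates at least a fraction $\gamma_0$ of the new clauses.

- **Low-degree testing** [15, 16]. For each $m$ there is a constant $C_m$ such that the following holds when $|\mathbb F|\ge C_m(\Delta+1)$. Suppose that, for each coordinate, $f:\mathbb F^m\to\mathbb F$ agrees outside a fraction $\theta$ of points with a function of degree at most $\Delta$ in that coordinate. Then $f$ agrees with a member of $\mathcal P_m$ outside a fraction $C_m\theta$ of points.

The second statement is the bivariate test of [15] when $m=2$. It follows for $m\ge3$ by induction, using the hyperplane test for tensor products of codes in [16].

All dimensions below are bounded in terms of the information structure. We take $|\mathbb F|$ to be at least a sufficiently large constant times $\Delta+1$. Distinct members of $\mathcal P_m$ then agree on at most half of $\mathbb F^m$. Consequently, if two random polynomials agree at an independent uniform point except with probability $\theta$, they are equal except with probability $2\theta$. We call this the *distance property*.

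**Lemma 5.** *Let $Z_1,Z_2,\eta,\xi$ be independent, with $\eta$ uniform on $\mathbb F^m$ and $\xi$ uniform on $\mathbb F^{m'}$. Suppose $H\in\mathcal P_m$ is determined by $(Z_2,\xi)$, $G\in\mathcal P_{m'}$ is determined by $(Z_1,\eta)$, and $\Pr[H(\eta)\ne G(\xi)]\le\theta$. Then there is a fixed $P\in\mathcal P_{m+m'}$ such that $H=P(\cdot,\xi)$ and $G=P(\eta,\cdot)$, except with probability $O(\theta)$.*

*Proof.* Choose a value of $Z_2$ for which the conditional probability of disagreement is at most $\theta$. Let $f(\eta,\xi)$ be $H(\eta)$ at this value. Then $f$ has degree at most $\Delta$ in each coordinate of $\eta$. Fixing a suitable value of $Z_1$ shows that $f$ is within $\theta$ of a function of degree at most $\Delta$ in each coordinate of $\xi$.

The low-degree test gives $P$ within $O(\theta)$ of $f$. Thus $G(\xi)$, and hence $H(\eta)$, equals $P(\eta,\xi)$ except with probability $O(\theta)$. The distance property completes the proof. ■

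We assemble a single-stage problem from gadgets. A *coin* is an independent uniform element of $\mathbb F$ appended to one state variable. A *line* is a member of $\mathcal P_1$ appended to one controller's action. A *reading* is an $\mathbb F$-valued function of $(x,u)$, and a *test* requires two readings to be equal.

A gadget adds a bounded number of coins, lines and tests. All components of the state other than its own coins are called *old*. The gadget is given a bounded list of *targets* $z\in\mathbb F^m$, and it supplies an output reading $Y_z$ for each. In soundness statements we fix a policy and the old components. Probabilities are over the gadget's coins, and $\theta$ is the probability that one of its tests fails.

**Lemma 6.** *The following gadgets exist. Their coins depend only on the listed parameters, so gadgets with the same parameters may share coins.*

*(a) Evaluation, with parameters $T$, $R$ and $v\in T$. Here $m=d(T,R)$. The gadget is given a reading $V$ and targets determined by the old part of $x_T$. Its coins include a vector $\zeta\in\mathbb F^m$, appended to variables in $R\setminus T$.*

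- *Completeness: if $V=P(\zeta)$, where $P\in\mathcal P_m$ is determined by the old part of $x_T$, then the controllers can choose the new lines so that all tests pass and $Y_z=P(z)$.*
- *Soundness: suppose $V$ does not depend on the new coins in $x_v$, and let $P\in\mathcal P_m$ minimize $\Pr[V\ne P(\zeta)]$. Then $V=P(\zeta)$ and all $Y_z=P(z)$, except with probability $O(\theta)$.*

*(b) Commitment, with parameters $T$, $i$ and $j$, where $T\subseteq I_i$ and $j\notin I_i$. Here $m=1+d(T+j,I_i)$, and the targets are determined by the old part of $x_{T+j}$.*

- *Completeness: if $H\in\mathcal P_m$ is determined by the old part of $x_T$, then the controllers can choose the new lines so that all tests pass and $Y_z=H(z)$.*
- *Soundness: there is $H\in\mathcal P_m$, determined by the policy and the old components outside $x_j$, such that all $Y_z=H(z)$ except with probability $O(\theta)$.*

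*Proof.* Ties between minimizing polynomials are broken in a fixed order. In (a) it suffices to find some $P$ with the stated conclusions. By the distance property, either it is the minimizer, or $\theta$ is bounded below by a constant and the claim is trivial.

We use downward induction on $T$, proving (b) before (a). The bounds are linear in $\theta$, so they can be averaged over old components.

*Commitment.* Give controller $i$ a line $L$, and append a coin $\tau$ to $x_j$. We use evaluation gadgets with parameters $(T+j,I_i,j)$ and shared coins, including $\zeta\in\mathbb F^{m-1}$. Apply one to the reading $L(\tau)$, with no targets. For each target $z=(z_0,z_1)\in\mathbb F\times\mathbb F^{m-1}$, apply another to $L(z_0)$ with target $z_1$, and call its output $Y_z$.

For completeness, controller $i$ reports $L=H(\cdot,\zeta)$. It can do so because it observes $x_T$ and $\zeta$. The polynomials $H(\tau,\cdot)$ and $H(z_0,\cdot)$ are determined by $x_{T+j}$, as the evaluation gadgets require.

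For soundness, $L$ does not depend on $x_j$. In particular, the readings do not depend on the evaluation gadgets' coins in $x_j$. The first gadget gives $G\in\mathcal P_{m-1}$, determined by $\tau$, with $L(\tau)=G(\zeta)$ except with probability $O(\theta)$. Lemma 5 then gives $H\in\mathcal P_m$ with

$$\Pr[L\ne H(\cdot,\zeta)]=O(\theta).$$

Choose $H$ to minimize this probability. Since $L$ does not depend on $x_j$, neither does $H$. Now $L(z_0)=H(z_0,\zeta)$ except with probability $O(\theta)$. Soundness of the remaining gadgets and the distance property give $Y_z=H(z)$ except with probability $O(\theta)$.

*Evaluation.* If $m=0$, add nothing and let $Y_z=V$. Otherwise, let $(i,j)$ attain the maximum in (5). Then $m=m_1+m_2$, where

$$m_1=1+d(T+j,I_i),\qquad m_2=d(T+j,R).$$

Write each target as $z=(z_1,z_2)\in\mathbb F^{m_1}\times\mathbb F^{m_2}$. Append coins $\eta\in\mathbb F^{m_1}$ to $x_j$ and $\xi\in\mathbb F^{m_2}$ to $x_v$. Add the following gadgets.

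1. Apply evaluation with parameters $(T+j,R,v)$ to $V$, with targets $\xi$ and all the $z_2$. Let $Z_2$ be its coins and $\zeta_2$ its distinguished vector. Set $\zeta=(\eta,\zeta_2)$.
2. Add a commitment with parameters $(T,i,j)$ and target $\eta$. Test that its output equals the output of the first gadget at $\xi$.
3. For each $z$, add another such commitment with targets $\eta$ and $z_1$. Test that its output at $\eta$ equals the output of the first gadget at $z_2$. Its output at $z_1$ is $Y_z$.

All of these commitments share one set of coins, $Z_1$.

For completeness, the three types of gadget use the polynomials $P(\eta,\cdot)$, $P(\cdot,\xi)$ and $P(\cdot,z_2)$. The first is determined by $x_{T+j}$. The other two are determined by $x_T$, since $v\in T$.

For soundness, all equalities in the rest of the proof hold except with probability $O(\theta)$. The first gadget gives a polynomial $G$ with $V=G(\zeta_2)$, and its outputs are $G(\xi)$ and $G(z_2)$. Since $V$ does not depend on $\xi$, the minimizing polynomial $G$ is determined by $(Z_1,\eta)$.

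The second gadget gives a polynomial $H$. It does not depend on $x_j$, so it is determined by $(Z_2,\xi)$. The test gives $H(\eta)=G(\xi)$. By Lemma 5, there is a fixed $P$ with $G=P(\eta,\cdot)$. Hence $V=P(\zeta)$.

For each $z$, the third gadget gives a polynomial $H_z$ that does not depend on $\eta$. Its test gives $H_z(\eta)=G(z_2)=P(\eta,z_2)$. By the distance property, $H_z=P(\cdot,z_2)$. Therefore $Y_z=H_z(z_1)=P(z)$. ■

*Proof of Theorem 2.* Apply the short PCP to a formula of size $N$, obtaining a formula of size $N'$. Let $\Delta=\lceil(N')^{1/c}\rceil$, and choose a sufficiently large prime field of size $O(\Delta)$. Identify the Boolean variables with distinct points of $\{0,\dots,\Delta\}^c$.

Choose $i$ and $j\notin I_i$ with $c=1+d(\{j\},I_i)$. Put a uniformly random clause in $x_j$. Add a commitment with parameters $(\emptyset,i,j)$, whose targets are the points representing the variables of that clause. Interpret nonzero outputs as true.

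Let $g(x,u)=1$ if a test fails or the outputs violate the clause, and $g(x,u)=0$ otherwise. Unused state variables and action sets are singletons. Let $\lambda$ be uniform, and set $\nu=\lambda$ and $p(\cdot|x,u)=\lambda$. Then $K=1$ and

$$J(\mu)=\frac{\mathbb E_{x\sim\lambda}\,g(x,\mu(x))}{1-\alpha}.$$

If the formula is satisfiable, interpolate a satisfying assignment by $H\in\mathcal P_c$. Completeness gives $J_{\rm dec}=0$.

Conversely, suppose a policy has expected single-stage cost $\theta$. The only old component is the clause, which lies in $x_j$. Soundness therefore gives a single polynomial $H$ for all clauses. Its values define an assignment violating a fraction $O(\theta)$ of them. If the formula is unsatisfiable, it follows that $J_{\rm dec}\ge4\varepsilon_0$, for a constant $\varepsilon_0>0$ depending only on the structure.

Each action has $O(\Delta\log\Delta)$ bits, and there are $N^{O(1)}$ states. Hence

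$$\log M\le N^{1/c}(\log N)^{O(1)},$$

and the tables can be written in time $M^{O(1)}=2^{o(N)}$.

Suppose an algorithm with exponent $c'<c$ existed. Run it, evaluate its policy, and accept if the cost is below $4\varepsilon_0$. Unsatisfiable formulas are always rejected. By Markov's inequality, satisfiable formulas are accepted with probability at least $3/4$. The total time is $2^{o(N)}$, contradicting the hypothesis. ■

## 7 Examples

We now evaluate the exponent for several structures.

*Nested observations.* By (5), $c\ge2$ exactly when there are controllers $i,i'$ and variables $j\in I_{i'}\setminus I_i$ and $j'\in I_i\setminus I_{i'}$. Thus $c=1$ exactly when the sets $I_i$ form a chain. Under the hypothesis of Theorem 2, these are the only structures for which every fixed tolerance can be met in polynomial time with unrestricted action sets.

*Private and common observations.* Expanding (5) once more shows that $c\ge3$ exactly when, for some such $i,i',j,j'$, a third controller observes both $j$ and $j'$ but not all of $I_i\cup I_{i'}$. Suppose there are at least two controllers, and each observes a common set of variables together with its own nonempty private set. Then $c=2$.

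The two-robot problem of [1] has this form, with $I_1=\{1,3\}$ and $I_2=\{2,3\}$. Take $\lambda$ to be uniform on the robots' states and equal to the call distribution on the third variable. If the initial call is drawn independently from that distribution, (3) holds with $K=4$ for any number of locations.

*An exponent of three.* Let $I_1=\{1,2\}$, $I_2=\{2,3\}$ and $I_3=\{3\}$. The recursion gives $d(\emptyset,1)=2$ and $d(\emptyset,2)=d(\emptyset,3)=3$, so $c=3$. Giving the third controller one additional private variable raises the exponent to 4, as the next example shows.

*Sliding windows.* Let $r=\max_i|I_i|$. Each step of (5) adds a variable to $T$ and removes at least one controller from the team. Every structure therefore satisfies

$$c\le2^{\min(k-1,r)}.$$

The windows $I_i=\{i,\dots,i+r-1\}$ attain this bound. Suppose team $T$ consists of $m\le r$ consecutive controllers $s,\dots,t$, and $R$ is $I_{s-1}$ or $I_{t+1}$. If $R=I_{s-1}$, choose $i=t$ and $j=t-1$ in (5). The new team is $s,\dots,t-1$, and both $I_t$ and $R$ belong to controllers adjacent to it. The other case is symmetric.

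Induction gives $d(T,R)\ge2^m-1$. For $k\ge2$, starting from $i=k$ and $j=k-1$ gives $c=2^{\min(k-1,r)}$.

## 8 Conclusions

For static policies in finite discounted systems with bounded costs and bounded transition densities, the recursion (5) assigns a complexity exponent to every information structure. A randomized algorithm attains this exponent while coming within any fixed additive tolerance of the best decentralized policy. The algorithm is polynomial for nested structures. For all others, its exponent is optimal at small tolerances under the randomized exponential time hypothesis.

The constants grow rapidly with the structure, so the algorithm is not proposed as a practical design method. The best dependence on the tolerance, the density bound and the discount factor remains open.
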